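# Perfect Parallelization of Mini-Batch Methods up to the Conjugate Gradient Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum lets mini-batch SGD trade a larger batch for proportionally fewer steps, until the step count reaches the square root of the condition number. We show that this trade can continue down to the number of steps that conjugate gradient needs, in the worst case, on a noise-free quadratic with the same curvature bound. This holds for general convex losses that are either smooth and interpolating or Lipschitz. For linear models with batch size $m$, it improves the step count under interpolation from $\tilde O(\kappa/m+\sqrt\kappa)$ to $\tilde O(\kappa/m+\kappa^{1/3})$. For support vector machines it gives $\tilde O(\epsilon^{-2}/m+\epsilon^{-2/3})$ steps. In both cases the total arithmetic work matches that of sequential SGD up to logarithmic factors. We prove matching lower bounds, which determine the optimal critical batch size for these problems up to logarithmic factors.

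## 1 Introduction

Training a convex model from random examples $\xi$ amounts to solving
$$\min_{w\in\mathbb R^d}\ F(w):=\mathbb E_\xi[f_\xi(w)]. \tag{1}$$
A mini-batch method spends each step on $m$ examples, whose gradients are computed in parallel and summed. Parallelization is *perfect* as long as doubling $m$ halves the number of steps. The batch size at which this ends is the *critical batch size*.

Momentum raises the critical batch size. Let $\kappa$ be the smoothness of the individual losses divided by the strong convexity of $F$. In the interpolation regime, where one point minimizes every loss, SGD needs $\tilde O(\kappa)$ samples. Garg and Dereziński [14] proved that on quadratics, heavy ball and Nesterov momentum need only $\tilde O(\kappa/m+\sqrt\kappa)$ steps. Woodworth and Srebro [32] obtain this rate for smooth convex losses with a more elaborate accelerated scheme. Analogous square-root terms appear without interpolation [8, 10, 20].

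The square root comes from worst-case functions with many directions of large curvature. A linear model with bounded features has few such directions, because its Hessian is dominated by a fixed matrix of bounded trace. On least squares, conjugate gradient exploits this and finishes in $\tilde O(\kappa^{1/3})$ steps [2, 23]. But it needs a quadratic objective and exact gradients, and on a data set of size $\kappa$ it evaluates about $\kappa^{4/3}$ sample gradients. We ask whether one method can have both the work of SGD and the step count of conjugate gradient, on losses that are not quadratic.

### 1.1 Our contributions

We answer this question affirmatively:

> *Perfect parallelization extends to the conjugate gradient limit, and in general no further.*

**Main result.** Suppose the curvature of $F$ is bounded by an unknown matrix $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and the solution has norm at most $R$. Up to a logarithm, the conjugate gradient bound for accuracy $\epsilon$ is
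$$T_\epsilon\approx\min_{r\ge0}\Big\{r+\sqrt{\lambda_{r+1}R^2/\epsilon}\Big\}.$$
We give a method that takes $\tilde O(N/m+T_\epsilon)$ steps, where $N$ is the standard sample complexity of SGD. Theorem 1 covers smooth interpolating losses, with no further assumption on the noise. Theorem 2 covers Lipschitz losses without interpolation. Theorem 3 gives lower bounds for randomized adaptive methods.

**Applications.** For linear models we obtain the following saturation points, omitting logarithms and scale parameters. In each row, both $N$ and our saturation point are optimal in the worst case.

| Loss | Samples $N$ | Saturation with acceleration | Saturation here | Critical batch size |
|---|---|---|---|---|
| Smooth, interpolating | $\kappa$ | $\kappa^{1/2}$ [14, 32] | $\kappa^{1/3}$ | $N^{1/2}\to N^{2/3}$ |
| Smooth, Lipschitz | $\epsilon^{-2}$ | $\epsilon^{-1/2}$ [10, 20] | $\epsilon^{-1/3}$ | $N^{3/4}\to N^{5/6}$ |
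| Lipschitz | $\epsilon^{-2}$ | $\epsilon^{-1}$ [33] | $\epsilon^{-2/3}$ | $N^{1/2}\to N^{2/3}$ |

The gain survives when all computation is counted. The method uses $\tilde O(Nd)$ arithmetic operations, and its parallel depth equals the saturation point up to logarithms (Corollary 2).

### 1.2 Overview of our techniques

**Limitations of prior approaches.** On a quadratic, a low-rank preconditioner removes the directions of large curvature. A general convex function can be flat in one place and sharply bent in another along these directions, which calls for a cutting-plane method. But cuts are irreversible, so each one seems to require accuracy $\epsilon$. If the sample budget of SGD is divided among $T$ steps, one batch has error of order $\sqrt T\epsilon$. Making every batch accurate would multiply the work by $T$.

**Our approach.** We keep the batches inaccurate and control the direction of their errors. There are three components.

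**1. Geometry: *a dimension-free cutting-plane learner*.** We replace the momentum sequence of an accelerated method by the center of a regularized volumetric barrier, and learn a metric from failed descent steps. This part tolerates the gradient noise of a small batch.

**2. Noise: *one-sided estimation*.** Under interpolation every sampled cut is valid, so the only danger is accepting a bad point. By Feige's inequality, the largest of a few batch averages is an overestimate, except for the contribution of examples too rare to appear in a batch. We charge that contribution to Kaczmarz-type steps whose squared lengths have a bounded sum.

**3. Removing interpolation: *certificates as control variates*.** When the cuts become infeasible, they give a distribution over past points whose tangents nearly support $F$ at the solution. Subtracting these tangents leaves nonnegative losses with small mean at the solution. Such losses concentrate well enough to validate the next set of cuts.

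## 2 Further related work

Morwani et al. [27] prove that tuned heavy ball saturates at the square-root scale on Gaussian least squares. Zhang et al. [34] observe that preconditioning extends perfect scaling beyond the range of momentum. Sketched low-rank preconditioners [11, 13] exploit spectral decay, with guarantees that rely on a constant or slowly varying Hessian.

With exact gradients, Liu et al. [23] obtain the $\kappa^{1/3}$ rate on trace-bounded quadratics and a nearly matching lower bound, building on [3]. Their extension beyond quadratics assumes a Lipschitz Hessian, as do recent quasi-Newton results [26]. Karmarkar, O'Carroll and Sidford [18] solve hard-margin SVMs with $\tilde O(\epsilon^{-2/3})$ products with the full data matrix, matching [19]. They leave improvements in running time and depth open. Their objective is a maximum over examples, whereas ours is an average.

For general Lipschitz functions, depth $\tilde O(d^{1/3}\epsilon^{-2/3})$ is attainable [4, 7]. Our bound for linear models has no dimension factor. Stochastic cutting-plane methods are studied in [25]. Under a variance bound alone, they pay the full statistical price for each cut.

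Several of our ingredients come from elsewhere:

- The hybrid barrier is Vaidya's [31], and our use of it resembles its use in portfolio selection [15].
- Coupling a learner with descent steps follows [1, 9], and combining cutting planes with acceleration appears in [5, 21].
- Learning curvature only when a step fails resembles the "smooth until proven guilty" procedure of [18].
- We use the median trick [29], accuracy certificates [28], control variates [16], and multiplicative concentration of Bregman divergences [6].

## 3 Mini-batch framework

**Notation.** We write $\|v\|_P^2=v^\top Pv$, $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. Every $f_\xi$ is convex, and $\nabla f_\xi$ is a subgradient where $f_\xi$ is not differentiable. The *tangent* of $f_\xi$ at $x$ is
$$\ell_{\xi,x}(u)=f_\xi(x)+\langle\nabla f_\xi(x),u-x\rangle\le f_\xi(u),$$
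and $\ell_x=\mathbb E\,\ell_{\xi,x}$ is the tangent of $F$. The starting point is the origin.

**Definition 1.** In one *step* with batch size $m$, a *mini-batch method* names $O(1)$ new points and draws $m$ fresh examples. For each example it evaluates $O(1)$ numbers $\ell_{\xi,x}(u)$, where $x,u$ are points named so far. It then receives $O(1)$ linear combinations of the gradients involved, with coefficients of its choice.

Thus a step reveals a few scalars per example and a few aggregated vectors. SGD with momentum, Adam and L-BFGS fit this definition. Methods that solve a linear system in the whole batch at every step do not.

**Definition 2.** For $M\succeq0$, the function $F$ is *$M$-smooth* if it is differentiable and $F(u)\le\ell_x(u)+\frac12\|u-x\|_M^2$ for all $x,u$. Put
$$\mathcal E(\lambda)=\sum_i\log_+\big(\lambda_i(M)/\lambda\big).$$
The *saturation point* $T_\epsilon$ is the least integer $T\ge1$ with $\mathcal E(\epsilon T^2/R^2)\le T$.

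Since $\mathcal E$ is nonincreasing, every $T\ge T_\epsilon$ satisfies the same inequality.

**Proposition 1.** *For every $r\ge0$,*
$$T_\epsilon\le1+r\log_+\frac{\lambda_1R^2}{\epsilon}+\sqrt{\frac{\lambda_{r+1}R^2}{\epsilon}},\qquad T_\epsilon\le1+\Big(\frac{\operatorname{tr}(M)R^2}{\epsilon}\Big)^{1/3}.$$

A *linear model* has $f_\xi(w)=\phi_\xi(\langle a_\xi,w\rangle)$, where $\|a_\xi\|\le1$ and the *link* $\phi_\xi$ is convex. If the links are $L$-smooth, we may take $M=L\,\mathbb E[a_\xi a_\xi^\top]$, so that $\operatorname{tr}M\le L$.

**Example 1: Randomized Kaczmarz.** For a consistent system $Aw=y$, sample equations proportionally to their squared row norms, normalize them, and use half the squared residual. Then $L=1$ and $\kappa=\|A\|_F^2\|A^\dagger\|^2$, as in [14]. Using only the positive part of the residual gives a non-quadratic problem for linear inequalities, with the Hoffman constant in place of $\|A^\dagger\|$ [22].

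**Example 2: Classification.** Data separable with margin $\gamma$ give an interpolating problem under the squared hinge loss, with $R=1/\gamma$. For arbitrary labels, the logistic loss is smooth and Lipschitz, and the hinge loss is Lipschitz.

## 4 Main result

Our methods know the scalar parameters in the statements below, but not $M$. Throughout, $m\ge1$ is arbitrary and $\delta\in(0,\frac12)$.

**Theorem 1 (Interpolation).** *Let every $f_\xi$ be convex, nonnegative and $L$-smooth. Let $F$ be $M$-smooth, with $F(w^*)=0$ for some $\|w^*\|\le R$. For any integer $T\ge T_\epsilon$, there is a mini-batch method that with probability at least $1-\delta$ returns $\hat w$ with $F(\hat w)\le\epsilon$, after*
$$O\Big(\Big(\frac{LR^2}{m\epsilon}\log\frac1\delta+T\Big)\log\frac T\delta\Big)\quad\text{steps.}$$

**Theorem 2 (No interpolation).** *Let every $f_\xi$ be convex and $G$-Lipschitz, let $F$ be $M$-smooth, and let $\epsilon\le GR$. For any integer $T$ with $T_\epsilon\le T\le2GR/\epsilon$, there is a mini-batch method that with probability at least $1-\delta$ returns $\hat w$ with $\|\hat w\|\le4R$ and $F(\hat w)\le\min_{\|w\|\le R}F(w)+\epsilon$, after*
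$$\tilde O\Big(\frac{G^2R^2}{m\epsilon^2}+T\Big)\quad\text{steps.}$$

By Proposition 1, such a $T$ exists whenever $\|M\|\le G^2/\epsilon$. For linear models this can always be arranged by smoothing the links.

**Corollary 1 (Linear convergence).** *In Theorem 1, suppose also that $F(w)\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$, and let $\kappa=L/\mu$. Then a point within distance $\epsilon R$ of a minimizer is found with probability at least $1-\delta$ in*
$$\tilde O\Big(\Big(\frac\kappa m+\min_r\Big\{1+r+\sqrt{\lambda_{r+1}/\mu}\Big\}\Big)\log\frac1\epsilon\Big)$$
*steps. For linear models this is $\tilde O\big((\kappa/m+\kappa^{1/3})\log\frac1\epsilon\big)$.*

**Corollary 2 (Work and depth).** *Consider linear models in exact arithmetic, with unit cost for evaluating a link, its Moreau envelope, or their derivatives. With probability at least $1-\delta$:*

*(a) In the setting of Theorem 1 with $L$-smooth links, accuracy $\epsilon$ is reached with $\tilde O(Kd)$ operations and parallel depth $\tilde O(K^{1/3})$, where $K=1+LR^2/\epsilon$. In Corollary 1, the same holds with $K=\kappa$.*

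*(b) For $G$-Lipschitz, $L$-smooth links, with $L=\infty$ allowed, the guarantee of Theorem 2 is reached with $\tilde O(dG^2R^2/\epsilon^2)$ operations and depth $\tilde O(1+K^{1/3})$, where $K=\min\{LR^2/\epsilon,\,G^2R^2/\epsilon^2\}$.*

**Theorem 3 (Lower bounds).** *There is an absolute constant $c>0$ such that the following holds for every mini-batch method that reaches accuracy $\epsilon$ with probability at least $1-c$.*

*(a) Let $K=\min\{LR^2/\epsilon,\,G^2R^2/\epsilon^2\}\ge1/c$, where one of $L,G$ may be infinite. On interpolating linear models with $L$-smooth, $G$-Lipschitz links, the method needs $\Omega(K/m+K^{1/3})$ steps.*

*(b) For every $M$, on noise-free $M$-smooth quadratics with minimum zero, it needs $\Omega\big(T_\epsilon/\log(2+\|M\|R^2/\epsilon)\big)-O(1)$ steps.*

**Remark 1.** The instances in (a) also show that $\Omega(\kappa/m+\kappa^{1/3})$ steps are needed in Corollary 1. Without interpolation, the necessity of $G^2R^2/\epsilon^2$ samples is classical [29] and holds already for linear links.

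**Remark 2.** By Corollary 2, a halfspace with margin $\gamma$ can be learned to constant error with perceptron work $\tilde O(d/\gamma^2)$ and depth $\tilde O(\gamma^{-2/3})$. The parallel learner of Long and Servedio [24] has depth $\tilde O(1/\gamma)$.

### 4.1 Proof sketch

We define the method here and state its two main tools. Complete proofs are in the appendices.

#### 4.1.1 Geometry: the learner and the method

The learner has a parameter $\alpha>0$ and stores
$$\Phi(u)=\frac\alpha2\|u\|^2+\psi(u)-\sum_i\log\sigma_i(u),\qquad H=\nabla^2\Phi,\qquad V=\Phi+12\log\det(H/\alpha).$$
Here $\psi$ and the $\sigma_i$ are affine, and the domain is where all $\sigma_i>0$. The learner maintains a *center*, meaning a point $z$ with $\|\nabla V(z)\|_{H(z)^{-1}}\le\frac1{100}$. Initially $\psi=0$, there are no $\sigma_i$, and $z=0$.

There are two operations. Each makes a claim about an unknown point $u^*$ and is followed by moving $z$ to a new center.

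- **Cut$(q)$** claims $\langle q,z-u^*\rangle\ge1$. It appends $\sigma(u)=1+\langle\tilde q,z-u\rangle$, where $\tilde q=q/\max\{1,8\|q\|_{H(z)^{-1}}\}$.
- **Tilt$(\nu,\rho)$**, for a unit vector $\nu$ and $\rho>0$, claims $\langle\nu,z-u^*\rangle\ge\rho$. It adds $\alpha\rho\langle\nu,u-z\rangle$ to $\psi(u)$.

**Lemma 1 (Mistake bound).** *If some $\|u^*\|\le R$ satisfies the claims of all $N_c$ cuts and $N_t$ tilts made so far, then*
$$\frac{N_c}{70}+\frac\alpha3\Big(\sum_j\rho_j^2+\|z-u^*\|^2\Big)\le\frac{\alpha R^2}2+N_t+1+12\log\det\Big(I+\frac1\alpha\sum_iq_iq_i^\top\Big).$$
*Whether or not the claims hold, recentering takes $O(1)$ damped Newton steps after a cut and $O(1+\alpha\rho^2)$ after a tilt.*

The method draws *groups* of $n$ fresh examples. One group costs $\lceil n/m\rceil$ steps.

**Algorithm 1.** The inputs are $R,\epsilon,T,n$ and a repetition count $J$. Set
$$\Gamma=\epsilon T,\quad\lambda=\frac{\epsilon T^2}{R^2},\quad\alpha=\frac{2^{21}T}{R^2},\quad P=16\lambda I,\quad y=0,\quad k=1.$$
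Repeat the following *trial*.

1. Set $\theta=4/(k+3)$ and $x=(1-\theta)y+\theta z$.
2. Draw $J$ groups. Let $\bar X_j$ and $g_j$ be the averages of $\ell_{\xi,x}(z)$ and $\nabla f_\xi(x)$ over group $j$, and let $D_j=\max\{\bar X_j,\Gamma\theta\}$. Call $j$ *typical* if more than half of the $g_i$ lie within $\frac23\sqrt{\lambda\theta D_j}$ of $g_j$. Let $(D,g)=(D_j,g_j)$ for the typical $j$ with the largest $D_j$.
3. If $D=\Gamma\theta$, accept $x$.
4. Otherwise, if $\|g\|_{P^{-1}}\le8D/\sqrt\Gamma$, perform Cut$(g/D)$.
5. Otherwise, set $s=-8\theta D\,P^{-1}g/\|g\|_{P^{-1}}^2$. Compute $J$ new group gradients at $x+s$. Let $g'$ be the one around which the smallest ball contains more than half of them, and set $\beta=\langle g'-g,s\rangle$. If $\beta\le4\theta D$, accept $x+s$. If not, update $P\leftarrow P+(g'-g)(g'-g)^\top/\beta$.
6. If a point was accepted, make it the new $y$, denoted $y_k$, and increase $k$ by one.
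7. *(Interpolation only, after an acceptance.)* Draw one more group and take its example $\xi$ with the largest $\ell_{\xi,x}(z)$. If this value is positive, tilt in the direction of $\nabla f_\xi(x)$ with $\rho=\ell_{\xi,x}(z)/\|\nabla f_\xi(x)\|$. Otherwise set $\rho=0$.

Return $y$ after $20T$ acceptances. Return *infeasible* once there are more than $2^{28}T$ cuts or $\|z\|>3R$. Abort if no group is typical or $P$ has been updated more than $T$ times.

Every trial accepts, cuts, or updates $P$, so there are $O(T)$ trials. Also $\theta\ge1/(6T)$ throughout. Each update multiplies $\det P$ by at least five, while $M$-smoothness limits the growth of this determinant. The same determinant bounds the right side of Lemma 1.

#### 4.1.2 Noise: one-sided estimation

Since $\ell_x$ is affine and lies below $F$,
$$F(x)\le(1-\theta)F(y)+\theta\,\ell_x(z). \tag{2}$$
An acceptance is therefore safe if $D$ does not underestimate $\ell_x(z)$. The next lemma bounds the underestimate without reference to the variance.

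**Lemma 2.** *Let $X,X_1,\dots,X_n$ be i.i.d. and integrable, let $\bar X=\frac1n\sum_iX_i$, and put $\chi=\int_0^\infty\min\{\frac1n,\Pr(X>t)\}\,dt$. Then*
$$\Pr\big(\bar X_+\ge\mathbb EX-\chi\big)\ge\frac1{13},\qquad\chi\le\frac2n\,\mathbb E\max_i(X_i)_+.$$

Under interpolation, $\chi$ is controlled by the second moment of the tilt length in line 7. Lemma 1 bounds the sum of the squared tilt lengths over the entire run by $2R^2$. Paying this once, instead of in every trial, saves the factor $T$ in the batch size.

For Lipschitz losses $\chi=O(GR/n)$, so tilts are unnecessary. The difficulty there is the validity of the cuts, which we restore with control variates inside a level method.

## 5 Conclusions

The square-root saturation of momentum is not a limit of mini-batching. For smooth interpolating losses and for Lipschitz losses, the sample complexity of SGD is compatible with the step count of conjugate gradient.

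The results are theoretical. Our constants are large, the method stores $O(T)$ vectors, and we report no experiments. We leave open the case of smooth losses that are neither interpolating nor Lipschitz.

## A Analysis of the learner

**Proof of Lemma 1.** We have $H(u)=\alpha I+\sum_i\tilde q_i\tilde q_i^\top/\sigma_i(u)^2$. Put $W=\log\det(H/\alpha)$. By Cauchy–Binet, $e^W$ is a nonnegative combination of the log-convex functions $\prod_{i\in S}\sigma_i^{-2}$, so $W$ is convex.

Let $z,u$ be in the domain, and let $t=\|u-z\|_{H(z)}$. Then $|\sigma_i(u)/\sigma_i(z)-1|\le t$ for every $i$. Hence
$$H(u)\succeq\frac{H(z)}{(1+t)^2},\qquad H(u)\preceq\frac{H(z)}{(1-t)^2}\quad\text{if }t<1. \tag{3}$$
The same calculation shows that every $u$ with $t<1$ lies in the domain.

Integrating the first bound along the segment shows that the Bregman divergence of $\Phi$ is at least $t-\log(1+t)\ge\frac{t^2}{2(1+t)}$. It is also at least $\frac\alpha2\|u-z\|^2$. If $z$ is a center, convexity of $W$ gives
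$$V(u)-V(z)\ \ge\ \max\Big\{\frac{t^2}{2(1+t)},\frac\alpha2\|u-z\|^2\Big\}-\frac t{100}\ \ge\ \frac{3\alpha}8\|u-z\|^2-1. \tag{4}$$
The last step averages the two terms of the maximum with weights $\frac14$ and $\frac34$.

We track $\Psi=V(z)-\Phi(u^*)$, which starts at no less than $-\alpha R^2/2$. Write $V^+$ for the function after an operation.

*Cuts.* Let $v=\|\tilde q\|_{H(z)^{-1}}\le\frac18$. On the new domain, $0<\sigma(u)\le1+vt$ and
$$V^+(u)=V(u)-\log\sigma(u)+12\log\Big(1+\frac{\|\tilde q\|^2_{H(u)^{-1}}}{\sigma(u)^2}\Big).$$
If $t\ge\frac12$, then (4) gives $V^+(u)-V(z)\ge t(\frac16-\frac1{100}-\frac18)\ge\frac1{64}\ge v^2$.

If $t<\frac12$, then by (3) the last term is at least $12\log(1+v^2/5)\ge2v^2$. Therefore
$$V^+(u)-V(z)\ge\frac{t^2}3-(v+0.01)t+2v^2\ge2v^2-\frac34(v+0.01)^2\ge v^2-0.0003.$$

So $V^+\ge V(z)+v^2-0.0003$ everywhere, including at the new center. If $\tilde q\ne q$, then $v=\frac18$ and $\sigma(u^*)\ge1$. If $\tilde q=q$, then $\sigma(u^*)\ge2$. In both cases $\Psi$ grows by at least $\frac1{70}$.

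*Tilts.* By (4), with $r=\|u-z\|$,
$$V^+(u)-V(z)\ge\tfrac{3\alpha}8r^2-\alpha\rho r-1\ge-\tfrac23\alpha\rho^2-1.$$
Meanwhile $\Phi(u^*)$ falls by at least $\alpha\rho^2$. So $\Psi$ grows by at least $\alpha\rho^2/3-1$.

*Conclusion.* At the end, (4) gives $\Psi\le1-\frac{3\alpha}8\|z-u^*\|^2+12W(u^*)$. Since every $\sigma_i(u^*)\ge1$, we have $H(u^*)\preceq\alpha I+\sum_iq_iq_i^\top$. This proves the inequality.

*Recentering.* Differentiating twice along a direction $h$ gives
$$W''\le\operatorname{tr}(H^{-1}H'')=6\sum_i\frac{\langle\tilde q_i,h\rangle^2}{\sigma_i^2}\cdot\frac{\|\tilde q_i\|_{H^{-1}}^2}{\sigma_i^2}\le6\|h\|_H^2.$$
Thus $\nabla^2V\preceq73H$. If $z$ is not a center, then by (3) the step
$$z\leftarrow z-10^{-4}\,H^{-1}\nabla V/\|\nabla V\|_{H^{-1}}$$
lowers $V$ by at least $10^{-7}$. An operation raises the value at the old center by at most $1$. The lower bounds on $V^+$ above did not use the claims, and they give the stated step counts. ∎

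## B Analysis of the trials

**Proof of Lemma 2.** Feige's inequality [12] states that independent nonnegative variables $Z_i$ with means at most one satisfy $\Pr(\sum Z_i<\mathbb E\sum Z_i+1)\ge\frac1{13}$.

Let $\tau=\inf\{t\ge0:\Pr(X>t)\le1/n\}$, so that $\chi=\tau/n+\mathbb E(X-\tau)_+$. If $\mathbb E\min\{X,\tau\}\le0$, then $\mathbb EX\le\chi$ and the first claim is trivial.

Otherwise the variables $Z_i=\tau-\min\{X_i,\tau\}\ge0$ have mean $\zeta\le\tau$. After rescaling, Feige's inequality gives $\sum Z_i\le(n+1)\zeta$ with probability at least $\frac1{13}$. On this event,
$$\bar X\ge\tau-\zeta-\tau/n=\mathbb EX-\chi.$$
For the second claim, integrate $\Pr(\max_iX_i>t)\ge\frac12\min\{1,n\Pr(X>t)\}$ over $t>0$. ∎

For a given trial, let $\chi$ be the quantity in Lemma 2 for $X=\ell_{\xi,x}(z)$. Put
$$D_0=\max\{\Gamma\theta,\ \ell_x(z)-\chi\},\qquad\beta^*=\langle\nabla F(x+s)-\nabla F(x),s\rangle\ge0.$$
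Note that $D_0$ is determined before the trial draws any examples. Call the trial *accurate* if a typical group exists,
$$D\ge D_0,\qquad\|g-\nabla F(x)\|^2\le\lambda\theta D, \tag{5}$$
and, if line 5 is reached,
$$\|g'-\nabla F(x+s)\|^2\le\lambda(\theta D+\beta^*). \tag{6}$$
Let $\operatorname{var}(u)$ be the mean squared error of a group gradient at $u$.

**Lemma 3 (Accuracy).** *Conditionally on the past:*

*(a) If $\operatorname{var}(x)\le\lambda\theta D_0/250$, then with probability at least $1-2e^{-cJ}$ a typical group exists and (5) holds.*

*(b) If line 5 is reached and $\operatorname{var}(x+s)\le\lambda(\theta D+\beta^*)/250$, then (6) holds with probability at least $1-e^{-cJ}$.*

*Proof.* (a) Call a group *close* if $\|g_j-\nabla F(x)\|\le\frac13\sqrt{\lambda\theta D_0}$. By Chebyshev's inequality, this has probability at least $\frac{25}{26}$. By Lemma 2, a group is close and has $D_j\ge D_0$ with probability at least $\frac1{26}$.

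So with probability at least $1-2e^{-cJ}$, more than half the groups are close and some close group has $D_j\ge D_0$. That group is typical, hence $D\ge D_0$. Two majorities intersect, so the selected $g$ is within $\frac23\sqrt{\lambda\theta D}$ of a close gradient. This gives (5).

(b) With probability at least $1-e^{-cJ}$, more than half the gradients are within $r=2\sqrt{\operatorname{var}(x+s)}$ of their expectation. The ball around $g'$ then has radius at most $2r$ and contains one of them. So the error is at most $3r$. ∎

**Lemma 4 (Counting trials).** *Let $F$ be convex and $M$-smooth, with $\mathcal E(\lambda)\le T$. The points $x$, $x+s$ and $y$ always have norm at most $4R$. If all trials so far were accurate, then:*

*(a) every acceptance in line 5 had $F(x+s)\le F(x)-2\theta D$;*

*(b) $P$ has been updated at most $T$ times;*

*(c) if some $\|u^*\|\le R$ satisfies all the claims, then $\sum_j\rho_j^2+\|z-u^*\|^2\le2R^2$, and the algorithm has not returned infeasible.*

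*Proof.* In line 5, write $\tau=\theta D$. Since the test in line 4 failed,
$$\|s\|_P^2\le\theta^2\Gamma\le\tau,\qquad\|s\|\le\tfrac14\sqrt{\tau/\lambda},\qquad\|s\|\le\theta R.$$
Every trial starts with $\|z\|\le3R$, so the bound $4R$ follows by induction.

By (5) and (6),
$$|\beta-\beta^*|\le\tfrac14\Big(\tau+\sqrt{\tau(\tau+\beta^*)}\Big)\le\tfrac\tau2+\tfrac{\beta^*}8,\qquad\text{so}\qquad\beta^*\le\tfrac87\big(\beta+\tfrac\tau2\big).$$
From (5) alone,
$$F(x+s)-F(x)\le\langle\nabla F(x),s\rangle+\beta^*\le-8\tau+\tfrac\tau4+\beta^*. \tag{7}$$
If $\beta\le4\tau$, then $\beta^*\le\frac{36}7\tau$, and (a) follows.

For (b) and (c) we use the following inequality, valid for any $Q\succeq I$:
$$\log\det\Big(I+\sum_iv_iv_i^\top\Big)\le\log\det\Big(Q+\sum_iv_iv_i^\top\Big)\le\log\det Q+\sum_i\|v_i\|_{Q^{-1}}^2. \tag{8}$$

(b) Let $Q$ have the eigenvectors of $M$ and eigenvalues $\max\{1,\lambda_i/\lambda\}$. Then $M\preceq\lambda Q$ and $\log\det Q\le T$. Cocoercivity of the gradient gives
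$$\|\nabla F(x+s)-\nabla F(x)\|_{Q^{-1}}^2\le\lambda\beta^*.$$
At an update, $\tau<\beta/4$ and therefore $\beta^*\le\frac97\beta$. Hence
$$\|g'-g\|_{Q^{-1}}\le\sqrt\lambda\Big(\sqrt{\beta^*}+\sqrt\tau+\sqrt{\tau+\beta^*}\Big)\le3\sqrt{\lambda\beta}.$$
On the other hand, Cauchy–Schwarz gives $\|g'-g\|_{P^{-1}}^2/\beta\ge\beta/\|s\|_P^2\ge4$. So each update multiplies $\det P$ by at least five. After $N_u$ updates, (8) gives
$$N_u\log5\le\log\det\frac P{16\lambda}\le T+\frac9{16}N_u.$$
Thus $N_u\le T$ and $\log\det(P/16\lambda)\le2T$.

(c) Apply (8) with $Q=P/(16\lambda)$ for the current $P$. Since $P$ only increases, every cut satisfies $\|q\|_{Q^{-1}}^2\le16\lambda\cdot64/\Gamma=2^{-11}\alpha$. The last term of Lemma 1 is therefore at most $24T+N_c/140$. As $N_t\le20T$,
$$\frac{N_c}{140}+\frac\alpha3\Big(\sum_j\rho_j^2+\|z-u^*\|^2\Big)\le\frac{\alpha R^2}2+45T\le\frac23\alpha R^2.$$
This gives the stated bound, as well as $N_c\le2^{28}T$ and $\|z\|\le(1+\sqrt2)R<3R$. ∎

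## C Convergence under interpolation

**Proof of Theorem 1.** Run Algorithm 1 with
$$n=\Big\lceil\frac{CLR^2}{\epsilon T}\log\frac1\delta\Big\rceil,\qquad J=\Big\lceil C\log\frac T\delta\Big\rceil.$$
It uses $O(TJ\lceil n/m\rceil)$ steps, which is the stated bound.

Almost surely $\ell_{\xi,x}(w^*)\le f_\xi(w^*)=0$, so
$$\langle\nabla f_\xi(x),z-w^*\rangle\ge\ell_{\xi,x}(z).$$
Thus $w^*$ satisfies the claim of every cut and tilt, and $\rho\le\|z-w^*\|$ in line 7.

Nonnegativity and smoothness give $\|\nabla f_\xi\|^2\le2Lf_\xi$. Since $\lambda\theta\ge\epsilon T/(6R^2)$, for large $C$ we have
$$\operatorname{var}(u)\le\frac{2LF(u)}n\le\frac{\lambda\theta}{250}\cdot\frac{F(u)}{14}. \tag{9}$$

**Step 1: Rare examples.** For a trial with points $x,z$, let $\bar\rho^2$ be the second moment of the length that line 7 would produce from a fresh group. Put $\eta=4L\bar\rho^2/n$. In that group,
$$\max_i\ell_{\xi_i,x}(z)_+\le\rho\Big(\sum_i\|\nabla f_{\xi_i}(x)\|^2\Big)^{1/2}.$$
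Lemma 2 and Cauchy–Schwarz give
$$\chi\le\frac2n\,\bar\rho\sqrt{2nLF(x)}\le\frac{F(x)}2+\eta.$$
Insert $\ell_x(z)\le D_0+\chi$ in (2) and multiply by $k+3$:
$$(k+1)F(x)\le(k-1)F(y)+4D_0+4\eta. \tag{10}$$

**Step 2: Progress.** Let $\eta_k$ be the value of $\eta$ in the trial of the $k$th acceptance. Call the run *good so far* if all completed trials were accurate and their acceptances satisfy $\sum_j\eta_j\le\Gamma$.

Consider an acceptance in a good run. In line 3 we have $D_0=\Gamma\theta$. In line 5, Lemma 4(a) cancels the term $4D_0$ in (10), because $2\theta(k+1)\ge4$. In both cases,
$$(k+1)F(y_k)\le(k-1)F(y_{k-1})+\frac{16\Gamma}{k+3}+4\eta_k,$$
where $y_0=0$. Multiplying by $k$ and summing gives $k(k+1)F(y_k)\le16k\Gamma+4k\sum_{j\le k}\eta_j$. Therefore
$$F(y_k)\le\frac{20\Gamma}{k+1}. \tag{11}$$

**Step 3: The next trial is accurate.** Suppose the run is good when a trial begins. Lemma 4(c) gives $\bar\rho^2\le2R^2$, so $\eta\le\Gamma$. By (10), (11) and $\frac1{k+1}\le\frac\theta2$,
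$$F(x)\le\frac{24\Gamma+4D_0}{k+1}\le14D_0.$$
By (9), Lemma 3(a) applies. If (5) holds and line 5 is reached, then (7) gives $F(x+s)\le14D+\beta^*$, so Lemma 3(b) applies too.

There are $O(T)$ trials. By a union bound, with probability at least $1-\delta/2$ every trial that begins in a good run is accurate.

**Step 4: The sum of the $\eta_k$.** Let $\rho_k$ be the length in line 7 at the $k$th acceptance, and put $Z_k=\min\{1,\rho_k^2/2R^2\}$. Let $\bar Z_k$ be its conditional mean just before that group is drawn.

Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_{j\le k}(\bar Z_j/2-Z_j)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_{j\le k}\bar Z_j\le2\sum_{j\le k}Z_j+2\log\frac2\delta\qquad\text{for all }k.$$
While all trials are accurate, Lemma 4(c) shows that the truncation in $Z_j$ is inactive and that $\sum_jZ_j\le1$. Then
$$\sum_j\eta_j\le\frac{16LR^2}n\Big(1+\log\frac2\delta\Big)\le\Gamma.$$

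On the events of Steps 3 and 4, induction shows that the run stays good. By Lemma 4 it neither aborts nor returns infeasible. It therefore returns $y_{20T}$, and (11) gives $F(y_{20T})\le\epsilon$. ∎

## D Convergence without interpolation

**Proof of Theorem 2.** Subtracting $f_\xi(0)$, assume $f_\xi(0)=0$. Let $w^*$ minimize $F$ over the ball of radius $R$, and put $F^*=F(w^*)$.

We maintain levels $\underline F<\overline F$, a point $\hat w$, and a distribution $\pi$ on previously named points of norm at most $4R$. Write $\ell_\pi=\mathbb E_{p\sim\pi}\ell_p$. The invariant is
$$F(\hat w)\le\overline F,\qquad\text{and}\qquad\big(F^*>\overline F\ \text{ or }\ \ell_\pi(w^*)\ge\underline F\big). \tag{12}$$
It holds initially with $\hat w=0$, $\pi$ concentrated at $0$, $\overline F=0$ and $\underline F=-GR$.

Since $\ell_\pi(w^*)\le F^*$, the invariant implies $F(\hat w)\le F^*+\Delta$, where $\Delta=\overline F-\underline F$. Each phase below multiplies $\Delta$ by $\frac34$. We stop when $\Delta\le\epsilon$, after $O(1+\log(GR/\epsilon))$ phases.

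**One phase.** Put $F^\circ=(\overline F+\underline F)/2$ and $\epsilon'=\Delta/40$. Let $\hat\ell$ be the average of $\tilde O(G^2R^2/\epsilon^2)$ independent tangents $\ell_{\xi,p}$, with $p\sim\pi$ independent of $\xi$.

Each tangent has slope of norm at most $G$ and satisfies $|\ell_{\xi,p}(0)|\le8GR$. By Hoeffding's inequality for scalars and for Euclidean vectors, with high probability
$$|\hat\ell(u)-\ell_\pi(u)|\le\epsilon'\qquad\text{for all }\|u\|\le4R. \tag{13}$$
Define
$$h_{\xi,p}=f_\xi-\ell_{\xi,p}+\hat\ell-F^\circ,\qquad\tilde F=\mathbb Eh_{\xi,p}=F+(\hat\ell-\ell_\pi)-F^\circ.$$
These losses are convex, and $\tilde F$ is $M$-smooth. Run Algorithm 1 on them, without line 7, with accuracy $\epsilon'$ and with $7T$ in place of $T$. Since $49\epsilon'\ge\epsilon$, the hypothesis of Lemma 4 holds.

Take $J$ logarithmic and
$$n=\tilde O\Big(\frac{G^2R^2}{\epsilon^2T}+\frac{GR}\epsilon\Big)=\tilde O\Big(\frac{G^2R^2}{\epsilon^2T}\Big),$$
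with sufficiently large constants and logarithmic factors. The total number of steps is then as stated.

We have $\operatorname{var}(u)\le4G^2/n\le\lambda\Gamma\theta^2/250$ for every $u$. By Lemma 3, with high probability all trials are accurate. The run then does not abort, and there are two cases.

**Case 1: The run returns a point.** The tangent of $h_{\xi,p}$ at $x$, evaluated at $z$, is at most
$$h_{\xi,p}(z)\le2G\|z-p\|+G\|z\|+GR\le18GR.$$
Hence $\chi\le18GR/n\le\epsilon'/6\le\Gamma\theta$. Writing $\theta_k=4/(k+3)$, we obtain from (2), (5) and Lemma 4(a) that
$$\tilde F(y_k)\le(1-\theta_k)\tilde F(y_{k-1})+2\Gamma\theta_k^2.$$
Since $\theta_1=1$, induction gives $\tilde F(y_k)\le4\Gamma\theta_k$. The returned point therefore has $\tilde F(y)\le\epsilon'$, and so $F(y)\le F^\circ+2\epsilon'$ by (13).

Set $\hat w=y$ and $\overline F=F^\circ+\Delta/4$. This preserves (12).

**Case 2: The run returns infeasible.** For each cut $t$, let $A_t(u)=D_t+\langle g_t,u-z_t\rangle$. This is the average tangent at $x_t$ of the losses $h_{\xi,p}$ in the selected group. The claim of the cut is $A_t(u^*)\le0$.

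By Lemma 4(c), $\max_tA_t(u)>0$ whenever $\|u\|\le R$. By the minimax theorem, there are probability weights $\omega_t$ with $\sum_t\omega_tA_t\ge0$ on this ball. We compute weights satisfying the weaker bound
$$\sum_t\omega_tA_t(u)\ge-\epsilon'\qquad\text{for all }\|u\|\le R. \tag{14}$$
Let the new $\pi$ put mass $\omega_t$ on $x_t$, and set $\underline F=F^\circ-\Delta/4$.

To check (12), we may assume $F^*\le\overline F$. For $\|p\|\le4R$, define
$$B_\xi(p)=f_\xi(w^*)-\ell_{\xi,p}(w^*)\in[0,10GR].$$
Under the old $\pi$, its mean is $B_\pi=F^*-\ell_\pi(w^*)\le\Delta$, by the old invariant. At $p=x_t$, its mean is $B_t=F^*-\ell_{x_t}(w^*)$. If $\hat B_\pi$ and $\hat B_t$ are the corresponding averages over the selected group, then
$$A_t(w^*)=\hat B_\pi-\hat B_t+\hat\ell(w^*)-F^\circ.$$

By Bernstein's inequality, an average of $n$ i.i.d. variables in $[0,10GR]$ with mean $B$ lies within $B/100+CGR\log(2/\delta')/n$ of $B$, with probability at least $1-\delta'$. Apply this to every group drawn in line 2, so that the selection rule is irrelevant. With high probability,
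$$\hat B_\pi\le B_\pi+\epsilon',\qquad\hat B_t\ge0.9B_t-\epsilon'.$$
Together with (13), this gives $A_t(w^*)\le F^*-F^\circ-0.9B_t+3\epsilon'$. Now (14) yields $\sum_t\omega_tB_t\le\frac{10}9(F^*-F^\circ+4\epsilon')$. Since $F^*-F^\circ\le\Delta/2$,
$$\sum_t\omega_t\ell_{x_t}(w^*)=F^*-\sum_t\omega_tB_t\ge F^\circ-\frac\Delta{18}-\frac\Delta9\ge F^\circ-\frac\Delta4.$$
So (12) is preserved.

There are $\tilde O(T)$ high-probability events over all phases. A union bound completes the proof. ∎

## E Lower bounds

As in [3], we use the fact that a few products do not reveal how close a Gaussian matrix is to being singular.

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ such that the following holds for $k\ge C_0$. Let $A\in\mathbb R^{k\times k}$ have independent standard Gaussian entries, and let $b\sim\mathcal N(0,I/k)$ be independent of $A$. Suppose a randomized algorithm sees $b$, makes at most $k/2$ adaptive products with $A$ or $A^\top$, and outputs $\hat u$. With probability at least $c_0$,*
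$$\|A\|\le3\sqrt k,\qquad\|A^{-1}\|\le C_0\sqrt k,\qquad\|A^{-1}b\|\le C_0,\qquad\|\hat u-A^{-1}b\|\ge1.$$

*Proof.* For a unit vector $e$, let $\nu$ be a unit vector spanning the kernel of $(I-ee^\top)A$. Then
$$\|A^{-1}e\|=1/|\langle A^\top e,\nu\rangle|. \tag{15}$$
For fixed $e$, this inner product is standard Gaussian. Hence $\Pr(\|A^{-1}b\|\ge t)\le1/t$.

Put $Y=\|A^{-1}\|_F/\sqrt k$. The Gaussian integral in the singular basis gives
$$\mathbb E\big[\exp\big(-\|A^{-1}b\|^2/(2t^2Y^2)\big)\,\big|\,A\big]\le(1+t^{-2})^{-1/2}\le t.$$
By Markov's inequality,
$$\Pr\big(\|A^{-1}b\|\le tY\,\big|\,A\big)\le2t. \tag{16}$$
Taking $t=\frac14$ gives $\Pr(Y\ge r)\le8/r$ for all $r>0$. Consequently $\mathbb E\sqrt Y\le6$.

We now show that $\|\hat u-A^{-1}b\|\ge1$ with probability bounded below. If $\Pr(\|\hat u\|>5)\ge\frac12$, this follows from $\Pr(\|A^{-1}b\|\ge4)\le\frac14$. So assume $\Pr(\|\hat u\|\le5)\ge\frac12$.

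Let $\mathcal U$ and $\mathcal V$ be the spans of the vectors multiplied by $A^\top$ and by $A$, respectively. Conditionally on the transcript and the algorithm's randomness, the block of $A$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is still standard Gaussian. This follows by induction, since each product reveals linear functionals of $A$ that are determined by the past.

Draw $e$ uniformly from the unit sphere of $(\mathcal U+A\mathcal V)^\perp$, a space of dimension at least $k/2$. Given the transcript and $e$, the vector $A^\top e$ is standard Gaussian on $\mathcal V^\perp$ and independent of $(I-ee^\top)A$. Given that matrix as well, the inner product in (15) is a centered Gaussian of variance at most one. Hence, for $r\ge1$,
$$\Pr\big(\|\hat u\|\le5,\ \|A^{-1}e\|\ge r\big)\ge\frac1{4r}.$$

On the other hand, $\mathbb E[\|A^{-1}e\|^2\mid A,b]\le2Y^2$, so
$$\Pr(\|A^{-1}e\|\ge r\mid A,b)\le\min\{1,2Y^2/r^2\}\le2(Y/r)^{3/2}.$$
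Combining this with (16),
$$\Pr\big(\|A^{-1}b\|\le6,\ \|A^{-1}e\|\ge r\big)\le24\,r^{-3/2}\,\mathbb E\sqrt Y\le144\,r^{-3/2}.$$
For a large absolute constant $r$, it follows that $\|\hat u\|\le5$ and $\|A^{-1}b\|>6$ with probability at least $1/(8r)$.

Finally, $\|A^{-1}\|\le Y\sqrt k$. The other three conditions therefore fail with total probability at most $e^{-k/2}+9/C_0$, which is small enough for large $C_0$. ∎

**Proof of Theorem 3.** Take $A,b$ from Lemma 5 and put $w^*=(R/C_0)A^{-1}b$. Apply the lemma to $\hat u=(C_0/R)\hat w$. On its event, $\|w^*\|\le R$ and
$$\|A(\hat w-w^*)\|\ge\frac R{C_0^2\sqrt k}. \tag{17}$$

(a) Let $\phi(t)=\sup_{|p|\le G}\{pt-p^2/(2L)\}$ be the Huber function. It is $L$-smooth and $G$-Lipschitz, and $\phi(t)\ge\frac12\min\{Lt^2,G|t|\}$. For $\xi$ uniform on $\{\pm1\}^k$, set
$$a_\xi=\frac{A^\top\xi}{3k},\qquad f_\xi(w)=\phi(\langle a_\xi,w-w^*\rangle).$$
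Then $\|a_\xi\|\le1$ on the event of the lemma.

The label $\langle a_\xi,w^*\rangle$ is a function of $\xi$ and $b$. One product with $A$ gives the predictions of all examples at a named point. One product with $A^\top$ gives any linear combination of gradients at named points. So a step of any batch size can be simulated with $O(1)$ products, even if the method smooths the links.

Suppose the method takes at most $c'k$ steps, for a small constant $c'$. By (17) and the inequalities of Jensen and Khintchine, with probability at least $c_0$ the instance is admissible and
$$F(\hat w)\ge\phi\big(\mathbb E_\xi|\langle a_\xi,\hat w-w^*\rangle|\big)\ge\phi\big(c''Rk^{-3/2}\big).$$
This exceeds $\epsilon$ when $k$ is a sufficiently small multiple of $K^{1/3}$.

For the term $K/m$, let $a_\xi$ be a uniformly random coordinate vector in $\mathbb R^k$, and let $w^*$ have independent uniform entries $\pm R/\sqrt k$. After $k/2$ examples, at least half the coordinates are unseen. With probability at least $\frac12$, the method errs by at least $R/\sqrt k$ on half of those. Then $F(\hat w)\ge\frac14\phi(R/\sqrt k)$, which exceeds $\epsilon$ when $k$ is a sufficiently small multiple of $K$.

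For the squared loss, these two families have $\kappa=O(k^3)$ and $\kappa=k$, respectively. In both, $\|\hat w-w^*\|=\Omega(R)$. This proves the first claim of Remark 1.

(b) Let $k$ be the largest index with $\lambda_k\ge C\epsilon k^2/R^2$, or zero if there is none. By Proposition 1 with $r=k$,
$$T_\epsilon=O\big((k+1)\log(2+\|M\|R^2/\epsilon)\big).$$
We may assume $k\ge C_0$. On the top $k$-dimensional eigenspace of $M$, take $F(w)=\frac{\lambda_k}{18k}\|A(w-w^*)\|^2$, constant in the other directions.

On the event of Lemma 5, this function is $M$-smooth. After at most $c'k$ steps, (17) gives $F(\hat w)\ge\lambda_kR^2/(18C_0^4k^2)$, which exceeds $\epsilon$ for large $C$. ∎

## F Proofs omitted from Sections 3 and 4

**Proof of Proposition 1.** If $T\ge1$ and $\epsilon T^2/R^2\ge\lambda_{r+1}$, then at most $r$ terms of $\mathcal E(\epsilon T^2/R^2)$ are nonzero. Each is at most $\log_+(\lambda_1R^2/\epsilon)$, which gives the first bound. The second follows from $\mathcal E(\lambda)\le\operatorname{tr}(M)/\lambda$. ∎

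**Proof of Corollary 1.** Suppose the current point is within $R'$ of a minimizer. Apply Theorem 1 centered there, with accuracy $\mu R'^2/8$. The output is within $R'/2$ of a minimizer. The ratio of squared radius to accuracy is $8/\mu$ in every such call. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times, divide $\delta$ among the calls, and apply Proposition 1. ∎

**Proof of Corollary 2.** In (b), if $L>G^2/\epsilon$, replace each link by its Moreau envelope with smoothness $G^2/\epsilon$. The envelope is $G$-Lipschitz and lies below the link by at most $\epsilon/2$. It therefore suffices to apply Theorem 2 with accuracy $\epsilon/2$.

In both parts, Proposition 1 allows $T=O(1+K^{1/3})$. Take $m=n$. Each step then costs $\tilde O(nd)$ operations and has logarithmic depth, so processing the examples stays within the stated bounds.

It remains to count the linear algebra. By Lemmas 1 and 4, a successful run makes $O(T)$ damped Newton steps and $O(T)$ solves with $P$. Both $H$ and $P$ are a multiple of the identity plus $O(T)$ rank-one terms. Computing $\nabla V$ requires applying $H^{-1}$ to $O(T)$ vectors.

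We work directly if $d\le T$ and use the Woodbury identity otherwise. Each of these tasks then takes $O(T^2d)$ operations for matrix products, and one inversion of order $p=O(\min\{T,d\})$. Randomized inversion of a $p\times p$ matrix takes $\tilde O(p^3)$ operations and depth $O(\log^2p)$ [17]. The total per run is $\tilde O(T^3d)=\tilde O((1+K)d)$ operations and depth $\tilde O(T)$.

Finally, the weights in (14) are found by maximizing
$$\sum_t\omega_tA_t(0)-R\Big\|\sum_t\omega_tg_t\Big\|$$
over the simplex to accuracy $\epsilon'$. This is a second-order cone program with barrier parameter $O(T)$. A path-following method solves it with $\tilde O(\sqrt T)$ Newton systems [30]. Each has order $O(T)$ and is diagonal plus rank $O(d)$, so it costs $\tilde O(T^2d)$ operations and polylogarithmic depth. ∎
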